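# The Exact Cost of General Function Approximation in Active Preference Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active preference optimization, a learner chooses the prompts and response pairs sent to a labeler, and its policy is judged on the worst prompt. For a general class of preference functions, the known guarantee multiplies the eluder dimension by the log covering number, both taken at resolution $1/T$. We determine how far this guarantee can be improved. If the eluder dimension at the target accuracy $\varepsilon$ is $D$, the covering number can be taken at resolution of order $\varepsilon/\sqrt D$, and at no coarser one. Our main construction is a class of eluder dimension at most $D$ that has an $\varepsilon$-cover of only $D^2$ functions, yet requires $\Omega(D^2/\varepsilon^2)$ labels. As a consequence, if the eluder dimension and the log covering number at resolution $\alpha$ are at most $\alpha^{-p}$ and $\alpha^{-q}$, the worst-case number of labels is $\Theta(\varepsilon^{-2-p-\min\{p,\;q+pq/2\}})$. A single non-adaptive batch attains this rate. For convex classes, the cross term $pq/2$ disappears.

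## 1 Introduction

Preference labels are the scarce resource in aligning language models. Das, Chakraborty, Pacchiano and Ray Chowdhury [1] studied a learner that spends $T$ labels on contexts and action pairs of its own choosing. Their most general result concerns an arbitrary class $\mathcal F$ of preference functions. Their algorithm APO-Gen returns a policy whose sub-optimality gap on the worst context is [1, Theorem 4]

$$R(T)=\widetilde O\Big(\sqrt{\dim_E(\mathcal F,1/T)\,\log\mathcal N(\mathcal F,1/T)\,/\,T}\Big),\tag{1}$$

where $\dim_E$ is the eluder dimension and $\mathcal N$ is the sup-norm covering number. Their lower bounds concern linear rewards only.

For linear rewards, the resolution $1/T$ in (1) costs only a logarithm. For non-parametric classes it affects the rate, and it can make (1) vacuous. Two preference functions at distance $\varepsilon$ assign the same gap to every policy, up to $\varepsilon$. It is therefore natural to guess that

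$$T\approx \dim_E(\mathcal F,\varepsilon)\,\log\mathcal N(\mathcal F,\varepsilon)\,/\,\varepsilon^2\tag{2}$$

labels suffice for a gap of order $\varepsilon$. We show that this guess is correct for convex classes and false in general, and we find what replaces it.

### 1.1 Overview of Main Results

Our main result is a lower bound against all adaptive learners.

**Result 1 (Lower bound for general classes).** *For $\log D\lesssim L\le D$, there is a class with at most $e^L$ functions and eluder dimension at most $D$ at every resolution, on which a gap of $\varepsilon$ requires $\Omega(DL/\varepsilon^2)$ labels. Its log covering number is at most $2\log D$ at every resolution above $16\varepsilon/\sqrt D$.*

So the product in (1) is necessary. Taking $L=D$ shows that (2) is too small by a factor of order $D/\log D$. The next result matches both the bound and the resolution.

**Result 2 (Matching upper bound).** *For any class, with $D=\dim_E(\mathcal F,\varepsilon/16)$, a non-adaptive design on at most $D$ triplets achieves gap $\varepsilon$ using $O\big(D\min\{D,\log\mathcal N(\mathcal F,\varepsilon/(128\sqrt D))\}/\varepsilon^2\big)$ labels.*

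**Result 3 (Convex classes).** *For convex classes, (2) is achievable up to constant factors in the budget and the resolutions. It is optimal up to a logarithm when the log covering number is at most the eluder dimension.*

Together, these results give the non-parametric rates.

**Result 4 (Exact exponents).** *Over classes with $\dim_E(\mathcal F,\alpha)\le\alpha^{-p}$ and $\log\mathcal N(\mathcal F,\alpha)\le\alpha^{-q}$, the worst-case number of labels is $\Theta(\varepsilon^{-\gamma})$, where*

$$\gamma=2+p+\min\{p,\;q+pq/2\}.$$

*Over convex classes, the exponent is at most $2+p+\min\{p,q\}$, with equality when $q\ge\min\{1,p\}$.*

By comparison, (1) gives the strictly larger exponent $2/(1-p-q)$ when $p+q<1$, and nothing otherwise. For $p=2$ and $q=1$, the exponent is $6$ in general and $5$ for convex classes.

### 1.2 Comparison with Prior Work

Bounds of the form (1) originate with Russo and Van Roy [2] and were brought to preference feedback in [3,4]. Recent work refines their dependence on the curvature of the link function [5,6,7]. Curvature plays no role here, since all probabilities in our hard classes lie in $[1/4,3/4]$.

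That a product of dimension and entropy can be necessary, up to logarithms, is already visible in the sparse and multi-task bandit lower bounds of [8, Section 24.3] and [9]. Our convex lower bound uses the convex hull of that instance. Those examples are consistent with (2). Lower bounds for misspecified linear models [10,11] feature a similar square-root ratio of scales, but there only the approximating class has small dimension. Our class contains the truth and has small eluder dimension itself. To our knowledge, the failure of (2) and the exponent $\gamma$ are new. The construction borrows random binning from wiretap coding [12].

Our upper bounds are short and use familiar tools. Non-adaptive designs based on the eluder dimension appear in [13,14], and Hanneke [15] relates eluder dimension to cardinality for classification. The convex estimator combines linear optimal recovery [16] with minimum-distance selection [17]. That convexity can reduce the entropy term has a precedent in [18].

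## 2 Problem Setup

Let $\mathcal X$ be a set of contexts and $\mathcal A$ a set of actions. The learner knows a class $\mathcal F$ of functions $f:\mathcal X\times\mathcal A\times\mathcal A\to[0,1]$ with $f(x,a,a')+f(x,a',a)=1$. In round $t\le T$, it chooses a triplet $u_t=(x_t,a_t,a'_t)$, possibly using past labels and private randomness, and observes $y_t\sim\mathrm{Ber}(f^*(u_t))$.

As in [1], we assume that $f^*\in\mathcal F$ and that each context has a Condorcet winner: an action $a^*(x)$ with $f^*(x,a^*(x),a)\ge1/2$ for all $a$. We call such an $f^*$ admissible.

**Performance Measure.** The learner outputs a policy $\pi_T:\mathcal X\to\mathcal A$, whose gap is

$$R(T)=\sup_{x,a}f^*(x,a,\pi_T(x))-1/2 .$$

This is the definition in the appendix of [1]. The main text of [1] fixes $a=a^*(x)$, which can only decrease the gap. The two agree when there are two actions, so all our theorems hold for both.

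**Complexity Measures.** A triplet $u$ is *$\alpha$-independent* of $u_1,\dots,u_k$ if some pair $f,f'\in\mathcal F$, called a witness, satisfies

$$\sum_{j\le k}(f-f')^2(u_j)\le\alpha^2\quad\text{and}\quad|f(u)-f'(u)|>\alpha .$$

An *$\alpha$-eluder sequence* is one in which every element is $\alpha$-independent of its predecessors. Following [2], $\dim_E(\mathcal F,\alpha)$ is the largest length of an $\alpha'$-eluder sequence over all $\alpha'\ge\alpha$. The convention in [1] differs by at most one. The covering number $\mathcal N(\mathcal F,\alpha)$ is the least number of sup-norm balls of radius $\alpha$, centred in $\mathcal F$, that cover $\mathcal F$. Diameters are in the sup norm, and logarithms are natural.

**Two actions.** Our lower bounds use $\mathcal A=\{1,2\}$, and we write $f(x)=f(x,1,2)$. Every $f$ is then admissible, and choosing the worse action at $x$ costs $|f(x)-1/2|$. The triplet $(x,2,1)$ is equivalent to $(x,1,2)$, and every function equals $1/2$ at $(x,a,a)$. Hence queries and eluder sequences may be identified with sequences of contexts.

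## 3 Lower Bounds

**Theorem 1 (Lower bound for general classes).** *Let $D$ be an integer larger than an absolute constant, let $1000\log D\le L\le D$, and let $0<\varepsilon\le1/60$. There is a two-action class $\mathcal F$ of diameter at most $5\varepsilon$ such that:*

*(a) $\dim_E(\mathcal F,\alpha)\le D$ for every $\alpha>0$;*

*(b) $\log|\mathcal F|\le L$, and $\mathcal N(\mathcal F,\alpha)\le D^2$ for every $\alpha\ge16\varepsilon/\sqrt D$;*

*(c) for every learner with $T\le10^{-6}DL/\varepsilon^2$, some $f^*\in\mathcal F$ gives $\mathbb P[R(T)>\varepsilon]\ge1/2$.*

*Proof (Sketch).* There are $D^2$ contexts, and action 1 is better at exactly one of them, the *needle*. Each function also carries a faint random signature, of amplitude about $\varepsilon/\sqrt D$, on all contexts. Any $D/2$ contexts separate all but a few pairs of signatures, which keeps the eluder dimension small. The needle's location is a random hash of the signature.

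Searching for the needle directly costs about $D^2/\varepsilon^2$ labels, while decoding the signature costs about $DL/\varepsilon^2$. We must rule out a shortcut that uses partial knowledge of the signature. When the needle is removed, every posterior over signatures is a mixture of uniform distributions on halfspaces. A random hash is balanced on all large halfspaces at once, so the needle's location stays spread out under every adaptive strategy. The full proof is in Appendix A. ∎

For $T\ge DL$, choosing $\varepsilon=10^{-3}\sqrt{DL/T}$ gives a gap of $\Omega(\sqrt{DL/T})$. This matches (1) up to its hidden logarithms.

**Remark 1.** Das et al. point out that a good policy can be learned without learning the reward. Theorem 1 limits what this can save. Its class has at most $D^2$ optimal policies, yet finding the right one takes as many labels, up to a constant, as Theorem 3 below uses to estimate $f^*$ uniformly.

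For convex classes, we use a version of the multi-task instance of [8,9] and track its complexity at every resolution.

**Theorem 2 (Lower bound for convex classes).** *Let $b\ge4$ and $s\ge1$ be integers and let $0<\varepsilon\le1/60$. There is a convex two-action class $\mathcal F$ of diameter at most $16\varepsilon$ such that, for an absolute constant $C$ and every $\alpha>0$:*

*(a) $\dim_E(\mathcal F,\alpha)\le Cbs\log(2+\varepsilon/\alpha)$;*

*(b) $\log\mathcal N(\mathcal F,\alpha)\le s\min\{k\log b,\;b\log(k+1)\}$, where $k=\lceil16\varepsilon/\alpha\rceil$;*

*(c) for every learner with $T\le10^{-5}bs^2/\varepsilon^2$, some $f^*\in\mathcal F$ gives $\mathbb P[R(T)>\varepsilon]\ge1/2$.*

*Proof (Sketch).* Contexts are words in $[b]^s$, and the preference for action 1 grows with the agreement between the context and a hidden word. A good policy reveals most of the hidden letters. Each letter is one of $b$ possibilities and contributes a signal of order $\varepsilon/s$. The full proof is in Appendix B. ∎

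At resolutions of order $\varepsilon$, this class has eluder dimension $O(bs)$ and log covering number $O(s\log b)$. So (2) cannot be improved by more than a logarithm for convex classes.

## 4 Our Approach: Eluder Basis Design

Our algorithm, Eluder Basis Design (EBD), spends its whole budget on one maximal eluder sequence.

> **Algorithm 1 (EBD).** Input: class $\mathcal F$, accuracy $\varepsilon$, repetitions $m$. Set $\alpha=\varepsilon/16$.
>
> 1. Starting from the empty sequence, append any triplet that is $\alpha$-independent of those already chosen, until none exists. Call the result $B=(u_1,\dots,u_d)$.
> 2. Query each $u_j$ exactly $m$ times. Let $\bar y\in\mathbb R^d$ be the vector of average labels.
> 3. Compute $\widehat f$ by (4). If $\mathcal F$ is convex, (5) may be used instead.
> 4. Let $\pi_T(x)$ be any action $a'$ with $\sup_a\widehat f(x,a,a')\le1/2+\varepsilon/2$, or an arbitrary action if there is none.

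Write $f_B=(f(u_1),\dots,f(u_d))$. We have $d\le\dim_E(\mathcal F,\alpha)$, and the stopping rule in step 1 says that for all $f,f'\in\mathcal F$,

$$\|f_B-f'_B\|_2\le\alpha\quad\Longrightarrow\quad\|f-f'\|_\infty\le\alpha .\tag{3}$$

Let $\mathcal C\subseteq\mathcal F$ be a smallest $(\alpha/8)$-cover of $\mathcal F$ in the distance $\|f_B-f'_B\|_2$. It is finite because $f_B\in[0,1]^d$. The general estimator is

$$\widehat f\in\arg\min_{f\in\mathcal C}\|\bar y-f_B\|_2 .\tag{4}$$

### 4.1 Sub-optimality Gap of EBD

**Theorem 3 (General classes).** *Let $\varepsilon,\delta\in(0,1/2)$ and suppose $D=\dim_E(\mathcal F,\varepsilon/16)$ is finite and positive. With estimator (4) and a suitable $m$, EBD achieves $R(T)\le\varepsilon$ with probability at least $1-\delta$, using*

$$T=O\Big(\frac D{\varepsilon^2}\Big[\min\Big\{D,\ \log\mathcal N\Big(\mathcal F,\frac{\varepsilon}{128\sqrt D}\Big)\Big\}+\log\frac1\delta\Big]\Big).$$

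*Proof (Sketch).* By (3), it suffices to estimate $f^*_B$ to Euclidean accuracy $\alpha$. The noise is controlled either in the directions joining cover elements or in all directions of $\mathbb R^d$. The full proof is in Appendix C. ∎

For convex classes, (3) can be made linear. The next lemma is also proved in Appendix C.

**Lemma 1.** *If $\mathcal F$ is convex, then for each triplet $u$ there is $w_u\in\mathbb R^d$ with $\|w_u\|_2\le1$ such that $|g(u)-\langle w_u,g_B\rangle|\le\alpha$ for all $g\in\mathcal F-\mathcal F$.*

Let $\mathcal C'\subseteq\mathcal F$ be a smallest sup-norm $\alpha$-cover. For each pair $f,f'\in\mathcal C'$, fix a triplet $u$ with $|f(u)-f'(u)|\ge\|f-f'\|_\infty-\alpha$. Let $W$ collect the corresponding vectors $w_u$, so that $|W|\le|\mathcal C'|^2$. The convex estimator is

$$\widehat f\in\arg\min_{f\in\mathcal C'}\ \max_{w\in W}|\langle w,\bar y-f_B\rangle| .\tag{5}$$

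**Theorem 4 (Convex classes).** *In the setting of Theorem 3, suppose $\mathcal F$ is convex. With estimator (5), the same guarantee holds using*

$$T=O\Big(\frac D{\varepsilon^2}\log\frac{\mathcal N(\mathcal F,\varepsilon/16)}\delta\Big).$$

### 4.2 Classes of Polynomial Complexity

Fix $p,q>0$. Say that $\mathcal F$ has *type $(p,q)$* if $\dim_E(\mathcal F,\alpha)\le\alpha^{-p}$ and $\log\mathcal N(\mathcal F,\alpha)\le\alpha^{-q}$ for all $\alpha\in(0,1]$. Let $T^*(\varepsilon)$ be the least budget such that every class of this type has a learner with $\mathbb P[R(T)\le\varepsilon]\ge2/3$ for all admissible $f^*$. Define $T^*_{\rm cvx}(\varepsilon)$ in the same way over convex classes.

**Theorem 5 (Exact exponents).** *As $\varepsilon\to0$, with constants depending only on $p$ and $q$,*

$$T^*(\varepsilon)=\Theta(\varepsilon^{-\gamma}),\qquad\gamma=2+p+\min\{p,\;q+pq/2\}.$$

*Moreover, $T^*_{\rm cvx}(\varepsilon)=O(\varepsilon^{-2-p-\min\{p,q\}})$. If $q\ge\min\{1,p\}$, this is tight up to a factor $\log(1/\varepsilon)$.*

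The proof is in Appendix D. There is a transition at $q=2p/(2+p)$. Beyond it, a bound on the covering number is of no use in the worst case, and the eluder dimension alone sets the rate.

**Remark 2 (Extension to cumulative regret).** The same exponent governs the original bandit setting of [2]. Over finite-armed Bernoulli bandits whose class of mean-reward functions has type $(p,q)$, the worst-case minimax regret is $\widetilde\Theta(T^{1-1/\gamma})$. Appendix D contains the short reduction.

## 5 Conclusion

We determined how far the general guarantee of [1] can be improved in terms of eluder dimension and covering number. The eluder dimension $D$ can be measured at the target accuracy, and the log covering number can be capped at $D$. Below that cap the product is necessary, and the covering number must be measured at resolution $\varepsilon/\sqrt D$. Convexity removes this last requirement. Our results concern labels only, and we make no claim about running time. The exponent for convex classes with $q<\min\{1,p\}$ remains open.

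# Appendix

Both lower bounds average over a finite prior, so we may condition on the learner's randomness and treat it as deterministic. We use the chain rule for KL divergence, Pinsker's inequality, and the bound

$$\mathrm{KL}(\mathrm{Ber}(\mu)\,\|\,\mathrm{Ber}(\nu))\le\frac{(\mu-\nu)^2}{\nu(1-\nu)}\le6(\mu-\nu)^2\qquad\text{for }\nu\in[1/4,3/4].\tag{6}$$

## A Proof of Theorem 1

Set

$$n=D^2,\qquad M=\lfloor e^{L/100}\rfloor,\qquad\ell=\lceil D/2\rceil,\qquad\eta=8\varepsilon/\sqrt D .$$

Then $n^5\le M\le e^{D/100}$. For large $D$ we also have $\eta\le\varepsilon/2$ and $\log M\ge L/101$.

### A.1 Construction

**Lemma 2 (Signatures).** *There are $r_1,\dots,r_M\in\{\pm1\}^n$ with the following property. For every $I\subseteq[n]$ of size $\ell$, there are fewer than $D/2$ pairs $\{\theta,\theta'\}$ of distinct indices for which $r_\theta$ and $r_{\theta'}$ disagree on at most $\ell/4$ coordinates of $I$.*

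*Proof.* Draw all signs independently and uniformly. Suppose the property fails for some $I$, and regard the offending pairs as edges of a graph on $[M]$. This graph has at least $D/2$ edges, hence at least $\sqrt D$ non-isolated vertices. It therefore contains a forest with $s=\lceil\sqrt D/2\rceil$ edges.

For a fixed forest and a fixed $I$, the products $r_\theta(x)r_{\theta'}(x)$, over edges $\{\theta,\theta'\}$ and $x\in I$, are independent uniform signs. By Hoeffding's inequality, all $s$ edges offend with probability at most $e^{-s\ell/8}$. The total failure probability is thus at most $n^\ell M^{2s}e^{-s\ell/8}$.

Since $\log M\le\ell/50$, we have $M^{2s}\le e^{s\ell/25}$. For large $D$, we have $n^\ell=e^{2\ell\log D}\le e^{s\ell/25}$. As $2/25<1/8$, the failure probability is below one. ∎

Fix these signatures. Call $H\subseteq[M]$ a *halfspace* if $H=\{\theta:\langle w,r_\theta\rangle\ge z\}$ for some $w\in\mathbb R^n$ and $z\in\mathbb R$.

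**Lemma 3 (Hash).** *There is a map $h:[M]\to[n]$ such that $|H\cap h^{-1}(x)|\le2|H|/n$ for every $x\in[n]$ and every halfspace $H$ with $|H|\ge\sqrt M$.*

*Proof.* Halfspaces of $\mathbb R^n$ have VC dimension $n+1$, so by Sauer's lemma there are at most $(M+1)^{n+1}$ sets $H$. For uniformly random $h$, the Chernoff bound shows that a given pair $(H,x)$ violates the claim with probability at most $e^{-\sqrt M/(3n)}$. Since $n\le M^{1/5}$, the logarithm of the union bound is at most

$$\log n+(n+1)\log(M+1)-\frac{\sqrt M}{3n}\le3M^{1/5}\log(M+1)-\frac{M^{3/10}}3 .$$

This is negative for large $D$. ∎

Let $\mathcal X=[n]$ and $\mathcal F=\{f_\theta:\theta\in[M]\}$, where

$$f_\theta(x)=\tfrac12-2\varepsilon+\eta\,r_\theta(x)+4\varepsilon\,\mathbf 1\{x=h(\theta)\}.$$

The diameter is at most $4\varepsilon+2\eta\le5\varepsilon$, and $\log|\mathcal F|\le L$. Two functions with the same needle $h(\theta)$ are within $2\eta=16\varepsilon/\sqrt D$ of each other. One representative per needle therefore forms a cover of size at most $n$. This proves (b).

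### A.2 Eluder Dimension

Suppose $x_1,\dots,x_{D+1}$ is an $\alpha$-eluder sequence for some $\alpha>0$, and let $\{\theta_i,\theta'_i\}$ be a witness for $x_i$. The diameter bound gives $\alpha<5\varepsilon$.

For $j<i$, the $i$-th witness differs by at most $\alpha$ at $x_j$. In contrast, it differs by more than $\alpha$ at $x_i$, and the $j$-th witness differs by more than $\alpha$ at $x_j$. Hence the contexts are distinct, and so are the witnesses.

Whenever $r_\theta(x)\ne r_{\theta'}(x)$, we have $|f_\theta(x)-f_{\theta'}(x)|\ge\min\{2\eta,4\varepsilon-2\eta\}=2\eta$. So the signatures of the $i$-th witness disagree on at most

$$\frac{\alpha^2}{4\eta^2}\le\frac{25D}{256}\le\frac\ell4$$

of the earlier contexts. The witnesses with $i>\ell$ thus form $D+1-\ell\ge D/2$ distinct pairs that disagree on at most $\ell/4$ coordinates of $I=\{x_1,\dots,x_\ell\}$. This contradicts Lemma 2 and proves (a).

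### A.3 Hardness

Let $\widehat x$ be the first context at which $\pi_T$ chooses action 1, or context 1 if there is none. Choosing the worse action at any context costs at least $2\varepsilon-\eta>\varepsilon$. So $R(T)\le\varepsilon$ implies $\widehat x=h(\theta)$, and (c) follows from the next lemma.

**Lemma 4.** *Let $\theta$ be uniform on $[M]$ and let $T\le10^{-6}DL/\varepsilon^2$. Any guess $\widehat x$ formed from $T$ adaptive queries to $f_\theta$ satisfies $\mathbb P[\widehat x=h(\theta)]\le1/2$.*

*Proof.* Let $\tau=(x_t,y_t)_{t\le T}$ be the history, with law $P_\theta$ under $f_\theta$. Let $Q_\theta$ be its law when the needle is removed, so that labels at $x$ have mean $1/2-2\varepsilon+\eta r_\theta(x)$. Let $Q_0$ be its law when all means equal $1/2-2\varepsilon$. Write $Q$ for the joint law of a uniform $\theta$ and $\tau\sim Q_\theta$.

Put $k=1/(1000\varepsilon^2)$. Let $J(\tau)$ consist of $\widehat x$ and all contexts queried more than $k$ times. Since $DL\le n$,

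$$|J(\tau)|\le1+T/k\le1+n/1000\le n/200 .$$

We bound the probability that $h(\theta)\in J(\tau)$, first without the needle and then with it.

*Step 1: the signature cannot be list-decoded.* By (6), the mutual information under $Q$ satisfies

$$I(\theta;\tau)\le\max_\theta\mathrm{KL}(Q_\theta\|Q_0)\le6T\eta^2\le384\cdot10^{-6}L .$$

Let $\Lambda(\tau)\subseteq[M]$ be any list of size at most $\sqrt M$. If $\theta$ and $\tau$ were independent, the event $\theta\in\Lambda(\tau)$ would have probability at most $M^{-1/2}$. Data processing (Fano's inequality for lists) therefore gives

$$Q[\theta\in\Lambda(\tau)]\le\frac{I(\theta;\tau)+\log2}{\log\sqrt M}\le0.078+\frac{202\log2}L\le0.1 .\tag{7}$$

*Step 2: the hash stays spread out.* Let $\rho_\tau$ be the posterior of $\theta$ under $Q$. Each factor of $Q_\theta(\tau)$ depends on $\theta$ only through one sign $r_\theta(x_t)$, and every function of one sign is affine. Hence $\log\rho_\tau(\theta)$ is an affine function of $r_\theta$, and every upper level set of $\rho_\tau$ is a halfspace.

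Given $(\theta,\tau)$, draw $Z$ uniformly from $(0,\rho_\tau(\theta)]$ and set $H=\{\theta':\rho_\tau(\theta')\ge Z\}$. The joint density of $(\theta,Z)$ given $\tau$ is $\mathbf 1\{0<Z\le\rho_\tau(\theta)\}$. So, given $(\tau,Z)$, the index $\theta$ is uniform on the halfspace $H$.

Upper level sets are nested. Let $\Lambda(\tau)$ be the largest one with at most $\sqrt M$ elements, possibly empty. If $|H|\le\sqrt M$, then $\theta\in H\subseteq\Lambda(\tau)$, which has probability at most $0.1$ by (7). If $|H|>\sqrt M$, Lemma 3 gives

$$Q[h(\theta)\in J(\tau)\mid\tau,Z]\le2|J(\tau)|/n\le0.01 .$$

Therefore $Q[h(\theta)\in J(\tau)]\le0.11$.

*Step 3: restoring the needle.* Fix $\theta$. Stop the interaction when the learner requests its $(\lfloor k\rfloor+1)$-th label at $h(\theta)$, before that label is revealed. The stopped history determines whether $h(\theta)\in J(\tau)$: the event holds if the stop occurs, and otherwise the whole history is observed.

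The two environments differ only at $h(\theta)$, by $4\varepsilon$, and the stopped history contains at most $k$ labels from there. By (6), the KL divergence between the stopped laws is at most $96k\varepsilon^2=0.096$. Pinsker's inequality gives

$$P_\theta[h(\theta)\in J(\tau)]\le Q_\theta[h(\theta)\in J(\tau)]+0.22 .$$

Averaging over $\theta$ and using $\widehat x\in J(\tau)$, we obtain $\mathbb P[\widehat x=h(\theta)]\le0.33$. ∎

## B Proof of Theorem 2

Let $\mathcal X=[b]^s$. For each tuple $\theta=(\theta_1,\dots,\theta_s)$ of probability vectors on $[b]$, define

$$o_\theta(x)=\frac1s\sum_{j=1}^s\theta_j(x_j),\qquad f_\theta(x)=\tfrac12-14\varepsilon+16\varepsilon\,o_\theta(x).$$

The class of all $f_\theta$ is convex, takes values in $[1/4,3/4]$, and has diameter at most $16\varepsilon$.

**(a)** We use the determinant argument of [2]. Write $f_\theta(x)-f_{\theta'}(x)=\langle w,z_x\rangle$, where $z_x=s^{-1/2}(e_{x_1},\dots,e_{x_s})$ is a unit vector in $\mathbb R^{bs}$ and $w=16\varepsilon s^{-1/2}(\theta-\theta')$ has norm at most $S=23\varepsilon$.

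Consider an $\alpha'$-eluder sequence with $\alpha'\ge\alpha$ and vectors $z_1,\dots,z_m$. Let $V_i=(\alpha'/S)^2I+\sum_{j<i}z_jz_j^\top$. The $i$-th witness has $w^\top V_iw\le2\alpha'^2$ and $|\langle w,z_i\rangle|>\alpha'$, so $z_i^\top V_i^{-1}z_i>1/2$ by Cauchy–Schwarz. Consequently,

$$(3/2)^m\le\frac{\det V_{m+1}}{\det V_1}\le\Big(1+\frac{mS^2}{bs\,\alpha^2}\Big)^{bs}.$$

Taking logarithms gives $m\le Cbs\log(2+\varepsilon/\alpha)$.

**(b)** Round each $\theta_j$ to a probability vector whose entries are multiples of $1/k$, changing each entry by at most $1/k$. This changes $f_\theta$ by at most $16\varepsilon/k\le\alpha$. There are at most $\min\{b^k,(k+1)^b\}$ rounded vectors for each $j$.

**(c)** Draw $v$ uniformly from $[b]^s$ and let $\theta_j=e_{v_j}$. Then $o_\theta(x)$ is the fraction of coordinates on which $x$ agrees with $v$. Let $\widehat x$ be the first context at which $\pi_T$ chooses action 1, or a fixed context if there is none.

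Suppose $R(T)\le\varepsilon$. Since $f_\theta(v)=1/2+2\varepsilon$, the policy chooses action 1 at $v$, and hence at $\widehat x$. This forces $f_\theta(\widehat x)\ge1/2-\varepsilon$, that is, $o_\theta(\widehat x)\ge13/16$.

Fix $j$ and all coordinates of $v$ except $v_j$. Let $P_i$ be the law of the history when $v_j=i$, and let $P_0$ be its law when the $j$-th term is deleted from $o_\theta$. Let $T_i$ count the queries whose $j$-th letter is $i$. By (6),

$$\mathrm{KL}(P_0\|P_i)\le6(16\varepsilon/s)^2\,\mathbb E_0[T_i].$$

Since $\sum_iT_i=T$, the inequalities of Pinsker and Jensen give

$$\frac1b\sum_{i=1}^bP_i[\widehat x_j=i]\le\frac1b+\sqrt{\frac{768\,\varepsilon^2T}{bs^2}}\le\frac38 .$$

Thus $\mathbb E[o_\theta(\widehat x)]\le3/8$. Markov's inequality yields $\mathbb P[R(T)\le\varepsilon]\le6/13<1/2$. ∎

## C Proofs of Theorems 3 and 4

It suffices to show that $\|\widehat f-f^*\|_\infty\le8\alpha=\varepsilon/2$. In that case $a^*(x)$ passes the test in step 4 of EBD, and any action that passes has gap at most $\varepsilon$. If $d=0$, (3) gives the bound with no labels, so assume $d\ge1$.

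Let $\xi=\bar y-f^*_B$. By Hoeffding's inequality, for every fixed $v$ with $\|v\|_2\le1$,

$$\mathbb P[\langle v,\xi\rangle>z]\le e^{-2mz^2}\qquad(z>0).\tag{8}$$

**Proof of Theorem 3.** Fix $f^\circ\in\mathcal C$ with $\|f^\circ_B-f^*_B\|_2\le\alpha/8$. Let $\mathcal E$ be the event that $\langle v,\xi\rangle\le\alpha/4$ for every unit vector $v$ pointing from $f^\circ_B$ to some $f_B$ with $f\in\mathcal C$. Either of the following conditions gives $\mathbb P[\mathcal E]\ge1-\delta$.

- If $m\ge8\alpha^{-2}\log(|\mathcal C|/\delta)$, apply (8) and a union bound.
- If $m\ge32\alpha^{-2}\log(5^d/\delta)$, apply (8) with $z=\alpha/8$ on a $1/2$-net of the unit sphere of size at most $5^d$. This gives $\|\xi\|_2\le\alpha/4$.

Take the smallest $m$ satisfying one of them. Since $d\le D$ and $|\mathcal C|\le\mathcal N(\mathcal F,\alpha/(8\sqrt D))$, the budget $T=dm$ is as claimed.

Let $\Delta=\|\widehat f_B-f^\circ_B\|_2$. If $\Delta>0$, put $v=(\widehat f_B-f^\circ_B)/\Delta$. Expanding $\|\bar y-\widehat f_B\|_2^2\le\|\bar y-f^\circ_B\|_2^2$ shows that, on $\mathcal E$,

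$$\Delta\le2\langle v,\bar y-f^\circ_B\rangle\le2(\alpha/4+\alpha/8)=3\alpha/4 .$$

Hence $\|\widehat f_B-f^*_B\|_2\le\alpha$, and (3) gives $\|\widehat f-f^*\|_\infty\le\alpha$. ∎

**Proof of Lemma 1.** The set $\mathcal G=\mathcal F-\mathcal F$ is convex and symmetric. Let $g\in\mathcal G$. If $\|g_B\|_2\le\alpha$, then $\|g\|_\infty\le\alpha$ by (3). Otherwise, applying (3) to $\alpha g/\|g_B\|_2\in\mathcal G$ gives $\|g\|_\infty\le\|g_B\|_2$. In both cases,

$$\min_{\|w\|_2\le1}\big(g(u)-\langle w,g_B\rangle\big)=g(u)-\|g_B\|_2\le\alpha .$$

Apply the minimax theorem to the unit ball and the closure of the bounded convex set $\{(g(u),g_B):g\in\mathcal G\}$. It yields a single $w_u$ with $g(u)-\langle w_u,g_B\rangle\le\alpha$ for all $g\in\mathcal G$. Symmetry of $\mathcal G$ gives the absolute value. ∎

**Proof of Theorem 4.** Take $m=\lceil8\alpha^{-2}\log(2|\mathcal C'|^2/\delta)\rceil$. By (8), with probability at least $1-\delta$ we have $|\langle w,\xi\rangle|\le\alpha/4$ for all $w\in W$. Assume this event.

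Fix $f^\circ\in\mathcal C'$ with $\|f^\circ-f^*\|_\infty\le\alpha$. Lemma 1 gives $|\langle w,f^*_B-f^\circ_B\rangle|\le2\alpha$ for every $w\in W$. So the objective in (5) is at most $9\alpha/4$ at $f^\circ$, and therefore also at $\widehat f$. It follows that $|\langle w,\widehat f_B-f^\circ_B\rangle|\le9\alpha/2$ for all $w\in W$.

Let $u$ be the triplet fixed for the pair $(\widehat f,f^\circ)$. Using Lemma 1 again,

$$\|\widehat f-f^\circ\|_\infty\le|\widehat f(u)-f^\circ(u)|+\alpha\le|\langle w_u,\widehat f_B-f^\circ_B\rangle|+2\alpha\le13\alpha/2 .$$

Hence $\|\widehat f-f^*\|_\infty\le8\alpha$. ∎

## D Proofs of Theorem 5 and Remark 2

**Upper bounds.** A class of type $(p,q)$ has $D\le(16/\varepsilon)^p$, and so

$$\log\mathcal N\big(\mathcal F,\varepsilon/(128\sqrt D)\big)=O(\varepsilon^{-q-pq/2}).$$

Theorem 3 gives the general bound. The better of Theorems 3 and 4 gives the convex bound.

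For the lower bounds, note that $\dim_E(\mathcal F,\alpha)=\log\mathcal N(\mathcal F,\alpha)=0$ once $\alpha$ reaches the diameter of $\mathcal F$. Only smaller resolutions need checking.

**General lower bound.** Apply Theorem 1 with

$$D=\lfloor(5\varepsilon)^{-p}\rfloor,\qquad\alpha_0=16\varepsilon/\sqrt D,\qquad L=\min\{D,\alpha_0^{-q}\}.$$

Its hypotheses hold for small $\varepsilon$, and the class has type $(p,q)$:

- For $\alpha<5\varepsilon$, the eluder dimension is at most $D\le\alpha^{-p}$.
- For $\alpha\le\alpha_0$, the log covering number is at most $L\le\alpha^{-q}$.
- For $\alpha_0<\alpha<5\varepsilon$, it is at most $2\log D\le(5\varepsilon)^{-q}\le\alpha^{-q}$, when $\varepsilon$ is small.

Therefore $T^*(\varepsilon)=\Omega(DL/\varepsilon^2)=\Omega(\varepsilon^{-\gamma})$.

**Convex lower bound.** Apply Theorem 2, and let $c>0$ be small in terms of $p$ and $q$. For $\alpha<16\varepsilon$, we have $\log(2+\varepsilon/\alpha)=O((\varepsilon/\alpha)^p)$. So $bs\le c\varepsilon^{-p}$ ensures $\dim_E(\mathcal F,\alpha)\le\alpha^{-p}$.

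If $q\ge p$, take $b=4$ and $s=\lfloor c\varepsilon^{-p}/4\rfloor$. The log covering number is at most $bs\log(k+1)\le\alpha^{-p}\le\alpha^{-q}$. Theorem 2 gives the bound $\Omega(\varepsilon^{-2-2p})$.

If $1\le q<p$, take $s=\lfloor c\varepsilon^{-q}/\log(1/\varepsilon)\rfloor$ and $b=\lfloor c\varepsilon^{-p}/s\rfloor$. For $\alpha<16\varepsilon$, we have $k\le32\varepsilon/\alpha=O((\varepsilon/\alpha)^q)$ and $\log b\le p\log(1/\varepsilon)$. The log covering number is thus at most $sk\log b\le\alpha^{-q}$. Theorem 2 gives the bound $\Omega(\varepsilon^{-2-p-q}/\log(1/\varepsilon))$. ∎

**Proof of Remark 2.** For the lower bound, view the contexts of the general hard class as arms with means $f_\theta(x)$. Choose $\varepsilon\asymp T^{-1/\gamma}$ so that Lemma 4 applies, and let the guess be the arm played in a uniformly random round. In expectation, at least $T/2$ pulls miss the needle. Each costs at least $3\varepsilon$, so the regret is $\Omega(T^{1-1/\gamma})$.

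For the upper bound, the proof of Theorem 3 estimates any $[0,1]$-valued class in sup norm, and restricting the domain increases neither complexity measure. In phase $j\ge1$, estimate the surviving arms to accuracy $2^{-j}$ with failure probability $2^{-j}/T$. Then discard the arms whose estimate is more than $2^{1-j}$ below the best estimate.

Except with probability $1/T$, an optimal arm always survives, and each pull in phase $j$ costs $O(2^{-j})$. Phase $j$ has $O(2^{j\gamma}(j+\log T))$ pulls. The phases with $2^j\le T^{1/\gamma}$ contribute $\widetilde O(T^{1-1/\gamma})$ regret, and every later pull costs $O(T^{-1/\gamma})$. ∎
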